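\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{problem}{Problem}

\newcommand{\smin}{\sigma_{\min}}
\newcommand{\mmax}{\mu_{\max}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\Disc}{\operatorname{Disc}}
\newcommand{\Res}{\operatorname{Res}}

\begin{document}

\title[How well--conditioned can a polynomial system be?]{How well--conditioned can\\ a polynomial system be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We look for a system of $n$ homogeneous polynomial equations all of whose
solutions are as well--conditioned as possible. For fixed $n$ and arbitrary
degrees, the optimal condition number has the order of the square root of the
number of solutions. For equal degrees, an explicit sparse system attains this
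order. When $n$ is allowed to grow, we compute in deterministic polynomial time
a system whose condition number is polynomial in the input size, provided that
the largest degree is at most $n/(\log n)^{\varepsilon}$ or at least
$n^{1+\varepsilon}$.
\end{abstract}

\maketitle

\section{Introduction and Results}
Let $f=(f_1,\ldots,f_n)$, where $f_i=\sum_\alpha a_{i,\alpha}z^\alpha$ is a
complex form of degree $d_i\geq1$ in $z=(z_0,\ldots,z_n)$. The Bombieri--Weyl
norm of $f$ and the Shub--Smale condition number at a zero $\zeta$ with
$\|\zeta\|=1$ are (see \cite{BCbook})
\begin{equation*}
\|f\|^2=\sum_{i,\alpha}\frac{\alpha!}{d_i!}|a_{i,\alpha}|^2
\quad\text{and}\quad
\mu(f,\zeta)=\frac{\|f\|}
{\smin\big(\mathrm{Diag}(d_i^{-1/2})f'(\zeta)|_{\zeta^\perp}\big)},
\end{equation*}
where $\smin$ is the least singular value. We write $\mmax(f)$ for the largest
value of $\mu(f,\zeta)$ over the zeros of $f$ in $\PP^n$, and
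\begin{equation*}
D=\max_i d_i,\qquad \DD=d_1\cdots d_n,\qquad N=\sum_{i=1}^n\binom{n+d_i}{n}.
\end{equation*}
Thus $N$ is the input size, and $f$ has exactly $\DD$ zeros if
$\mmax(f)<\infty$.

The estimates of B\"urgisser and Cucker \cite{BC} for a homotopy that starts at
$f$ are proportional to $\mmax(f)^2$. The usual start system
$z_i^{d_i}-z_0^{d_i}$ is poor in this respect, since its condition number grows
exponentially with $D$. For the eigenvector problem, Beltr\'an, B\'etermin,
Grabner and Steinerberger \cite{BBGS} found the best--conditioned input to
leading order. We study their question for polynomial systems.

\begin{problem}
Given $d_1,\ldots,d_n$, how small can $\mmax(f)$ be, and how does one construct
a system for which it is that small?
\end{problem}

The case $n=1$ was raised by Shub and Smale \cite{SS3}. Beltr\'an, Etayo, Marzo
and Ortega-Cerd\`a \cite{BEMO} solved it by constructing polynomials of the
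optimal order $\sqrt d$; explicit constants are given in \cite{BL}. For systems,
the volume estimates of \cite{SS2} show that some $f$ satisfies
$\mmax(f)=O(nN^{1/2}\DD^{1/4})$. The construction of a system with
$\mmax(f)\leq N^{O(1)}$ is among the open problems at the end of \cite{BCbook}.
Our main result determines the optimal order in any fixed number of variables.

\begin{thm}\label{thm:order}
For every $n$ there are $c_n,C_n>0$ such that, for all degrees
$d_1,\ldots,d_n$,
\begin{equation*}
c_n\sqrt{d_1\cdots d_n}\leq\min_f\mmax(f)\leq C_n\sqrt{d_1\cdots d_n}.
\end{equation*}
\end{thm}

The answer is governed by the number of solutions, which for unequal degrees can
be much smaller than $N$. The upper bound adapts Donaldson's construction of
uniformly transverse sections \cite{Don}; for large equal degrees it can be
extracted from \cite{Don,Aur}. For unequal degrees we concentrate each equation
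near the variety cut out by the previous ones. The difficulty in the lower bound
is that well--conditioned zeros need not be separated at the natural scale
$D^{-1/2}$.

For equal degrees $d_i=d$ we can write down a system of the optimal order. Let
$T$ and $M$ be positive integers. Let $E$ be the set of exponents
$\alpha=(\alpha_0,\ldots,\alpha_n)$ of degree $d$ for which one entry is at
least $d/(n+1)$ and each of the other entries is $T$ times a perfect square
(possibly zero). Put
\begin{equation}\label{eq:system}
f_i(z)=\sum_{\alpha\in E}t_\alpha^{\,i-1}\,e^{-Th_\alpha/2}
\prod_{j:\,\alpha_j>0}\Big(\frac d{\alpha_j}\Big)^{\alpha_j/2}z_j^{\alpha_j},
\qquad 1\leq i\leq n.
\end{equation}
The labels $t_\alpha\in\{1,\ldots,M\}$ and the heights
$h_\alpha\in\{0,1/M,\ldots,1\}$ are assigned in a single pass through $E$. The
rule, given in \S\ref{sec:lemma}, inspects a bounded number of neighbors of each
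exponent.

\begin{thm}\label{thm:explicit}
For every $n$ there are $T$, $M$ and $C_n$ such that, for all $d\geq(n+1)T$, the
system \eqref{eq:system} satisfies
\begin{equation*}
\mmax(f)\leq C_n\,d^{n/2}.
\end{equation*}
\end{thm}

This system has positive coefficients and only $O_n(d^{n/2})$ monomials. At each
zero exactly $n+1$ of them dominate, as in Viro's patchworking \cite{Stu}. The
choice of heights follows the idea of sliver exudation in mesh generation
\cite{CDEFT}.

We make no attempt to control the constants above as $n$ grows. For that regime
we use a different argument. Let $D\geq2$. The systems with a degenerate zero
are the zeros of the discriminant $\Disc$, which is an integer form in the
coefficients of $f$. Its degree is (see \cite{BJ})
\begin{equation*}
\Delta=\sum_{i=1}^n\frac{\DD}{d_i}\Big(d_i-1+\sum_{j=1}^n(d_j-1)\Big)
\leq n(n+1)D^n.
\end{equation*}

\begin{thm}\label{thm:disc}
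Let $n$ and the degrees be arbitrary, with $D\geq2$. Every system that maximizes
$|\Disc|$ on the unit sphere satisfies $\mmax(f)\leq\sqrt\Delta$. A system with
$\mmax(f)\leq3\sqrt\Delta$ can be computed deterministically with $D^{O(n)}$ bit
operations.
\end{thm}

The first claim is an application of the complex polynomial plank theorem of
Glazyrin, Karasev and Polyanskii \cite{GKP}, and the algorithm comes from a
quantitative form of its proof. For equal degrees it allows
$C_n=\sqrt{n(n+1)}$ in Theorem~\ref{thm:order}, and for $n=1$ it gives the bound
$\sqrt{2d-2}$. It also agrees with \cite{BBGS}: for $n\times n$ matrices the
discriminant has degree $n(n-1)$, and the optimal Frobenius condition number has
order $n$.

\begin{corollary}
Fix $\varepsilon>0$ and let $D\geq2$. If
\begin{equation*}
D\leq\frac n{(\log n)^\varepsilon}\qquad\text{or}\qquad D\geq n^{1+\varepsilon},
\end{equation*}
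then a system with $\mmax(f)\leq N^{O(1)}$ can be computed deterministically
with $N^{O(1)}$ bit operations. The exponents depend only on $\varepsilon$. For
all $D\leq n$, a system with $\mmax(f)\leq N^{O(\log\log\log N)}$ (as
$N\to\infty$) can be computed with $N^{O(1)}$ bit operations.
\end{corollary}

This leaves the problem of \cite{BCbook} open when $D$ is close to $n$. In that
range $\DD$ can be superpolynomial in $N$, but this alone is no obstruction. For
$d_j=j$, let $f_j$ be a multiple of the elementary symmetric polynomial
$e_j(z_0,\ldots,z_n)$. The $n!$ zeros are given by the orderings of the
$(n+1)$--st roots of unity, and there
$\partial e_j/\partial z_l=(-z_l)^{j-1}$. The rows of $f'$ are therefore
orthogonal. Choosing the multiples so that all the singular values in the
definition of $\mu$ equal $1$, we get
\begin{equation*}
\mmax(f)^2=\sum_{j=1}^n\binom{n+1}j\frac{j\,(n+1)^{j-2}}{j!}\leq(2e)^{n+1}
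=N^{O(1)}.
\end{equation*}

\section{Proofs}
Theorem~\ref{thm:order} is proved in \S\ref{sec:order}. The labels and heights
are chosen in \S\ref{sec:lemma}, and Theorem~\ref{thm:explicit} is proved in
\S\ref{sec:explicit}. In these three subsections, $c$ and $C$ are positive
constants that depend only on $n$. Theorem~\ref{thm:disc} and the Corollary are
proved in \S\ref{sec:disc} and \S\ref{sec:cor}.

Points of $\PP^n$ are represented by unit vectors, distances are angles, and
integrals refer to the invariant probability measure. A form $g$ of degree $d$
satisfies
\begin{equation}\label{eq:basic}
\big\langle g,\langle\cdot,p\rangle^d\big\rangle=g(p)\qquad\text{and}\qquad
\binom{n+d}n\int_{\PP^n}|g|^2=\|g\|^2.
\end{equation}

\subsection{Proof of Theorem \ref{thm:order}}\label{sec:order}
The lower bound uses a theorem of Kurdyka and Parusi\'nski \cite[\S1]{KP}. It
states that a semialgebraic set in $\R^a\times\R^b$ is a finite union of
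semialgebraic pieces with the following property, for some constant $L_0$: in
every fiber of a piece over a point of $\R^a$, any two points $y,y'$ are joined
by an arc of length at most $L_0|y-y'|$.

\begin{lemma}\label{lem:pieces}
There are $\nu$ and $L$, depending only on $n$, with the following property. For
every polynomial map $P:\C^n\to\C^n$ of degree at most $n$, the set
$\{\smin(P')\geq1/4\}$ is a union of $\nu$ sets on each of which
$|P(u)-P(u')|\geq|u-u'|/L$.
\end{lemma}

\begin{proof}
The triples $(P,y,u)$ with $P(u)=y$ and $\smin(P'(u))\geq1/4$ form a
semialgebraic set with finite fibers over $(P,y)$. By cell decomposition, it is
a finite union of graphs of continuous semialgebraic maps $u=\psi(P,y)$. Split
the domain of each $\psi$ by the theorem just quoted, with $P$ as the parameter.
For fixed $P$, continuity shows that $\psi(P,\cdot)$ agrees locally with a local
inverse of $P$. It therefore stretches arcs by a factor of at most $4$, and we
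can take $L=4L_0$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Let $\mmax(f)<\infty$, and scale $f$ so that $\|f\|=\mmax(f)$. The singular
values in the definition of $\mu$ are then at least $1$ at all $\DD$ zeros. We
have to show that $\DD\leq C\|f\|^2$. For a zero $\zeta$, put
\begin{equation*}
M_i(\zeta)=\max\big\{|f_i(\zeta+u)|:u\in\zeta^\perp,\ |u|\leq d_i^{-1/2}\big\},
\qquad
\theta(\zeta)=\kappa\min_i\frac{M_i(\zeta)^{-1/n}}{\sqrt{d_i}},
\end{equation*}
where $\kappa\leq1/4$ is a constant to be chosen. Cauchy's estimate gives
$M_i(\zeta)\geq1$.

We first claim that at most $\nu$ zeros lie within distance $\theta(\zeta)/2$ of
$\zeta$. Let $F_i(u)=d_i^{-1/2}f_i(\zeta+u)$ for $u\in\zeta^\perp$, and let $P$
be the Taylor polynomial of $F$ of degree $n$ at $0$. For
$|u|\leq\theta(\zeta)$, Cauchy's estimates give
\begin{equation*}
|(F_i-P_i)'(u)|\leq CM_i(\zeta)\big(\theta(\zeta)\sqrt{d_i}\big)^n\leq C\kappa^n.
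\end{equation*}
Fix $\kappa$ so that $\|(F-P)'\|\leq\min(1/4,1/(2L))$ on this ball.

Suppose that $u$ is in the ball and $F(u)=0$, and let $\zeta'$ be the
normalization of $\zeta+u$. We have $f'(\zeta')\zeta'=0$ and
$\|\zeta+u\|\geq1$, and the projection of $\zeta^\perp$ onto $\zeta'^\perp$
shrinks lengths by a factor of at most $2$. Hence $\smin(F'(u))\geq1/2$, and so
$\smin(P'(u))\geq1/4$. If two such zeros $u,u'$ belong to the same set of
Lemma~\ref{lem:pieces}, then
\begin{equation*}
\frac{|u-u'|}L\leq|P(u)-P(u')|=|(F-P)(u)-(F-P)(u')|\leq\frac{|u-u'|}{2L},
\end{equation*}
so $u=u'$. This proves the claim.

Let $Z_i$ be the set of zeros for which the minimum in $\theta(\zeta)$ is
attained at $i$. Cover $\PP^n$ by balls $B$ of radius $d_i^{-1/2}$ whose triples
$3B$ have bounded overlap. For $|u|\leq2d_i^{-1/2}$ we have
$\|\zeta+u\|^{2d_i}\leq e^4$, so the mean value inequality gives
\begin{equation*}
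M_i(\zeta)^2\leq M_B^2:=Cd_i^n\int_{3B}|f_i|^2\qquad\text{for all zeros }
\zeta\in B.
\end{equation*}
If $B$ meets $Z_i$, then $M_B\geq1$, and we can cover $B$ by $CM_B^2$ sets of
diameter at most $\kappa d_i^{-1/2}M_B^{-1/n}/2$. By the claim, each of them
contains at most $\nu$ points of $Z_i$. Summing over $B$ and using
\eqref{eq:basic}, we get $\#Z_i\leq C\|f_i\|^2$. It remains to sum over $i$.
\end{proof}

The upper bound uses the holomorphic case of Donaldson's quantitative Sard
theorem.

\begin{lemma}[Donaldson {\cite[Theorem 20]{Don}}; see also \cite{Aur}]\label{lem:sard}
For every $m$ there is $\ell$ with the following property. If $g$ is holomorphic
and $|g|\leq1$ on the ball of radius $2$ in $\C^m$, and $0<\delta<1/4$, then
there is $a\in\C$ with $|a|\leq\delta$ such that
$|g+a|+|g'|\geq\delta(\log1/\delta)^{-\ell}$ on the unit ball.
\end{lemma}

\begin{proof}[Proof of the upper bound]
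Let $d_1\leq\cdots\leq d_n$. By induction on $k$ we find $f_1,\ldots,f_k$ such
that
\begin{itemize}
\item[(a)] $|f_i|\leq C$ on the unit sphere and $\|f_i\|^2\leq C\DD$ for
$i\leq k$;
\item[(b)] at every common zero $\zeta$ of $f_1,\ldots,f_k$, the matrix with rows
$d_i^{-1/2}f_i'(\zeta)|_{\zeta^\perp}$, $i\leq k$, has $k$--th singular value at
least $c$.
\end{itemize}
The case $k=n$ is the upper bound. Assume that $f_1,\ldots,f_{k-1}$ have been
found, and let $X$ be their zero set ($X=\PP^n$ if $k=1$). Put $d=d_k$ and
$m=n-k+1$.

Around $p\in X$ we use the chart $w\mapsto p+w/\sqrt d$, where $w\in p^\perp$
and $|w|\leq1$. In it $X$ is defined by the functions
$\sqrt{d/d_i}\,f_i(p+w/\sqrt d)$, $i<k$. They are bounded by $C$, by (a) and the
Schwarz lemma, and their derivatives at $0$ are the rows in (b). The implicit
function theorem gives $r\in(0,1)$, depending only on $n$, and a holomorphic map
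$\varphi_p$ from the ball of radius $2$ in $\C^m$ to the part of $X$ in the
chart, such that the image of the unit ball contains $X\cap\{|w|\leq r\}$.

Let $\Pi\subset X$ be a maximal set with mutual distances at least
$r/(2\sqrt d)$. The images of the unit ball under the maps $\varphi_p$,
$p\in\Pi$, cover $X$. The balls of radius $r/(4\sqrt d)$ around the points of
$\Pi$ are disjoint, and each contains a part of $X$ of volume at least
$cd^{-m}$. The volume of $X$ is a constant times its degree, so
\begin{equation*}
\#\Pi\leq Cd_1\cdots d_{k-1}\,d^{\,m}\leq C\DD.
\end{equation*}

We look for $f_k=\sum_{q\in\Pi}a_q\langle z,q\rangle^d$ with $|a_q|\leq1$. In
the chart at $p$, the form $\langle z,p\rangle^d$ is the constant $1$. If $q$ is
at distance $t/\sqrt d$ from $p$, then in that chart
\begin{equation*}
|\langle z,q\rangle|^d\leq\big(\cos(t/\sqrt d)+t/d\big)^d\leq e^{t-t^2/3}.
\end{equation*}
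At most $C(1+t)^{2n}$ points of $\Pi$ lie within distance $t/\sqrt d$ of any
given point of $\PP^n$. Hence, for any choice of the $a_q$, we have
$|f_k|\leq C_0$ on the unit sphere and in all the charts, with $C_0\geq1$
depending only on $n$. By \eqref{eq:basic},
$\|f_k\|^2=\sum_q\overline{a_q}f_k(q)\leq C_0\#\Pi$. Thus (a) holds.

We choose the $a_q$ by Donaldson's procedure. Given $K\geq1$, split $\Pi$ into
at most $CK^{2n}$ classes, with mutual distances at least $K/\sqrt d$ in each
class. Start with all $a_q=0$ and treat one class at a time. Let $g_p$ denote
the current $f_k$ in the chart at $p$, composed with $\varphi_p$. Suppose that
after $j$ classes
\begin{equation*}
|g_p|+|g_p'|\geq\eta_j\quad\text{on the unit ball, for all $p$ treated so far},
\end{equation*}
where $\eta_0=1$. Put $\delta=c_0\eta_j$. The constant $c_0<1/4$ is chosen so
that coefficients of size at most $\delta$ change each $|g_p|+|g_p'|$ by at most
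$\eta_j/2$ on the unit ball.

For each $p$ in the next class, Lemma~\ref{lem:sard} applied to $g_p/C_0$ gives
$|a_p|\leq\delta$ with
\begin{equation*}
|g_p+a_p|+|g_p'|\geq2\eta_{j+1}:=\delta\big(\log(C_0/\delta)\big)^{-\ell}.
\end{equation*}
The other members of the class change the left side by at most
$C\delta e^{-K^2/4}$. The step therefore succeeds if
$Ce^{-K^2/4}\leq\frac12(\log(C_0/\delta))^{-\ell}$. The recursion for $\eta_j$
does not involve $K$, and it gives $\log(1/\eta_j)\leq C(j+1)^2\leq CK^{4n}$. So
all steps succeed when $K$ is large in terms of $n$.

At the end, $|g_p'|\geq c$ wherever $g_p$ vanishes in the unit ball. Since
$\varphi_p'$ is bounded there, $d^{-1/2}f_k'$ has norm at least $c$ on the
tangent space of $X$ at every zero of $f_k$ on $X$. The earlier rows vanish on
this tangent space and satisfy (b), and all rows are bounded by (a) and Cauchy's
estimate. This proves (b) for $k$.
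\end{proof}

\subsection{A Lemma}\label{sec:lemma}
Put $s=d/T\geq n+1$. We identify $\alpha\in E$ with the point $a=\alpha/T$ of
the simplex $S=\{x\in\R_{\geq0}^{n+1}:\sum_jx_j=s\}$, and we write $A$ for the
set of these points. Their nonzero coordinates are at least $1$. No constant in
this subsection depends on $T$ or $d$. For $a,x\in S$ let
\begin{equation*}
\rho(a,x)^2=\sum_j\big(\sqrt{a_j}-\sqrt{x_j}\big)^2,\qquad
H(a,x)=\sum_ja_j\log\frac{a_j}{x_j}\in[0,\infty].
\end{equation*}
The inequality $\log t\leq t-1$ gives
$\rho(a,x)^2\leq H(a,x)\leq\sum_j(a_j-x_j)^2/x_j$, with $0/0=0$. For all
$x\in S$ and $t\geq0$,
\begin{equation}\label{eq:net}
\#\{a\in A:\rho(a,x)\leq t\}\leq(n+1)(2t+1)^n,\qquad
\min_{a\in A}H(a,x)\leq4n(n+1).
\end{equation}
The first bound holds because $n$ of the numbers $\sqrt{a_j}$ are integers. For
the second, let $x_l$ be the largest coordinate and take
$a_j=\lfloor\sqrt{x_j}\rfloor^2$ for $j\neq l$. Then
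$0\leq x_j-a_j\leq2\sqrt{x_j}$ for $j\neq l$, and
$0\leq a_l-x_l\leq2n\sqrt{x_l}$.

Put $R^2=4n(n+1)+2$, and call two points of $A$ \emph{neighbors} if their
$\rho$--distance is at most $2R$. By \eqref{eq:net} there is $M$, depending only
on $n$, such that the set of neighbors of any point has at most $M$ subsets. For
$b\in A$ define
\begin{equation*}
|y|_b^2=\sum_j\frac{y_j^2}{1+b_j},\qquad
g_b(a)=\sum_ja_j\log\frac{a_j}{1+b_j}.
\end{equation*}

We go through $A$ in any order. The label $t_b\in\{1,\ldots,M\}$ is chosen
different from the labels of the earlier neighbors of $b$. For each nonempty
affinely independent set $J$ of earlier neighbors, let
$\sum_{a\in J}\lambda_aa$, with $\sum\lambda_a=1$, be the point of the affine
hull of $J$ nearest to $b$ in the norm $|\cdot|_b$. Put
\begin{equation*}
\tau_J=\sum_{a\in J}\lambda_a\big(g_b(a)+h_a\big)-g_b(b).
\end{equation*}
The height $h_b\in\{0,1/M,\ldots,1\}$ is chosen so that
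\begin{equation}\label{eq:height}
|h_b-\tau_J|\geq\frac1{2M}\qquad\text{for all such }J.
\end{equation}
This is possible because each $J$ excludes at most one of the $M+1$ values.

For $x\in S$ and $0<\gamma\leq1$, let
\begin{equation*}
L_a(x)=H(a,x)+h_a,\qquad
A(x)=\Big\{a\in A:L_a(x)\leq\min_{b\in A}L_b(x)+\gamma\Big\}.
\end{equation*}

\begin{lemma}\label{lem:simplex}
There is $\gamma$, depending only on $n$, such that for every $x\in S$ the
points of $A(x)$ are mutual neighbors and are affinely independent. If there are
$n+1$ of them, then $x_j\geq c$ for all $j$. In that case, for each
$b\in A(x)$, the $n$ vectors
\begin{equation*}
\big((a_j-b_j)/\sqrt{x_j}\big)_{j=0}^n,\qquad a\in A(x)\setminus\{b\},
\end{equation*}
form a basis of $\{y:\sum_j\sqrt{x_j}\,y_j=0\}$ with least singular value at
least $c$.
\end{lemma}

\begin{proof}
By \eqref{eq:net}, every $a\in A(x)$ has $\rho(a,x)^2\leq H(a,x)\leq R^2$. So
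these points are mutual neighbors. The norms $|\cdot|_b$ with $b\in A(x)$ are
therefore equivalent up to a factor $C$, and $A(x)$ has diameter at most $C$ in
each of them.

Let $I$ be the set of indices $j$ for which some $a\in A(x)$ has $a_j>0$, and
hence $a_j\geq1$. The quantity $H(a,x)$ is the sum of the nonnegative terms
$a_j\log(a_j/x_j)-a_j+x_j$. With $u=\log(x_j/a_j)$ this gives
$a_j(e^u-1-u)\leq R^2$, so $|u|\leq C/\sqrt{a_j}$. For $b\in A(x)$ we also have
$|\sqrt{a_j}-\sqrt{1+b_j}|\leq2R+1$. It follows that
\begin{equation}\label{eq:log}
\Big|\log\frac{x_j}{1+b_j}\Big|\leq\frac C{\sqrt{1+b_j}},
\qquad j\in I,\ b\in A(x).
\end{equation}
For $a,b\in A(x)$ we have
\begin{equation}\label{eq:diff}
L_a(x)-L_b(x)=g_b(a)+h_a-g_b(b)-h_b-\sum_{j\in I}(a_j-b_j)\log\frac{x_j}{1+b_j}.
\end{equation}
By \eqref{eq:log}, the last sum is a linear form in $a-b$ of norm at most $C_1$
with respect to $|\cdot|_b$, where $C_1$ does not depend on $\gamma$.

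Put $\eta=1/(4MC_1)$. We claim that each $b\in A(x)$, other than the first, is
at $|\cdot|_b$--distance at least $\eta$ from the affine hull of the set $J$ of
its predecessors in $A(x)$. Assume this for the points of $J$. Then $J$ spans a
simplex of bounded diameter whose volume, in its own dimension, is at least $c$.
Hence the coefficients in $\tau_J$ satisfy $\sum|\lambda_a|\leq C_2$, where
$C_2$ does not depend on $\gamma$ either. Multiply \eqref{eq:diff} by
$\lambda_a$ and sum over $J$. By \eqref{eq:height},
\begin{equation*}
\frac1{2M}\leq|\tau_J-h_b|\leq C_2\gamma+C_1\Big|\sum_{a\in J}\lambda_aa-b\Big|_b.
\end{equation*}
The choice $\gamma=1/(4MC_2)$ proves the claim.

So $A(x)$ is affinely independent. If it has $n+1$ points, it spans the
hyperplane that contains $S$, and $I$ contains every index. Then \eqref{eq:log}
shows that $x_j$ is comparable to $1+b_j$ for all $j$. The last assertion now
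follows from the bounds on the diameter and the volume of the simplex.
\end{proof}

\subsection{Proof of Theorem \ref{thm:explicit}}\label{sec:explicit}
\begin{proof}
Write \eqref{eq:system} as $f=\sum_{a\in A}m_aV_a$, where
$V_a=(1,t_a,\ldots,t_a^{n-1})$ and $m_a$ is a multiple of $z^{Ta}$. By
Vandermonde's determinant, any $n$ or fewer vectors $V_a$ with distinct labels
satisfy
\begin{equation}\label{eq:vander}
\Big|\sum_a\xi_aV_a\Big|\geq c\max_a|\xi_a|,\qquad\xi_a\in\C.
\end{equation}
Until $T$ is fixed, the constants do not depend on it.

Let $\zeta$ be a zero of $f$, and put $x_j=s|\zeta_j|^2$. Then
$|m_a(\zeta)|=e^{-TL_a(x)/2}$, and the largest of these numbers, say $m$, is at
least $e^{-TR^2/2}$. For $T\geq2$ and $a\notin A(x)$ we have
\begin{equation*}
|m_a(\zeta)|\leq m\,e^{-(T/2-1)\gamma}\,e^{R^2-\rho(a,x)^2}.
\end{equation*}
Together with \eqref{eq:net}, this gives
\begin{equation}\label{eq:tail}
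\sum_{a\notin A(x)}\big(1+\rho(a,x)\big)^2|m_a(\zeta)|\leq Ce^{-\gamma T/2}m.
\end{equation}
Since $f(\zeta)=0$, it follows that
$|\sum_{a\in A(x)}m_a(\zeta)V_a|\leq Ce^{-\gamma T/2}m$.

By Lemma~\ref{lem:simplex}, the set $A(x)$ has at most $n+1$ points, and their
labels are distinct. For large $T$, \eqref{eq:vander} shows that it has exactly
$n+1$ points. Applying \eqref{eq:vander} to $A(x)\setminus\{a\}$, we also get
$|m_a(\zeta)|\geq cm$ for each $a\in A(x)$. In particular, $x_j\geq c$ for all
$j$.

Let $v\perp\zeta$ be a unit vector, and put
$y_j=v_j\overline{\zeta_j}/|\zeta_j|$. Then $|y|=1$ and
$\sum_j\sqrt{x_j}\,y_j=0$, and therefore
\begin{equation*}
m_a'(\zeta)v=m_a(\zeta)\sum_jTa_j\frac{v_j}{\zeta_j}
=\sqrt{Td}\;m_a(\zeta)\,\ell_a,\qquad
\ell_a=\sum_j\frac{a_j-x_j}{\sqrt{x_j}}\,y_j.
\end{equation*}
Since $x_j\geq c$, we have $|\ell_a|\leq C(1+\rho(a,x))^2$. Fix $b\in A(x)$.
Using $f(\zeta)=0$ again,
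\begin{equation*}
d^{-1/2}f'(\zeta)v=\sqrt T\sum_{a\neq b}m_a(\zeta)(\ell_a-\ell_b)V_a.
\end{equation*}
By Lemma~\ref{lem:simplex}, some $a\in A(x)$ has $|\ell_a-\ell_b|\geq c$. By
\eqref{eq:vander}, the $n$ terms from $A(x)\setminus\{b\}$ have a sum of norm at
least $cm$. By \eqref{eq:tail}, the other terms contribute at most
$Ce^{-\gamma T/2}m$. We now fix $T$, large in terms of $n$, and obtain
\begin{equation*}
|d^{-1/2}f'(\zeta)v|\geq c.
\end{equation*}

It remains to bound $\|f\|$. By Stirling's formula, with $\alpha=Ta$,
\begin{equation*}
\|m_a\|^2\leq\frac{d^d}{d!}\prod_j\frac{\alpha_j!}{\alpha_j^{\alpha_j}}
\leq\frac C{\sqrt d}\prod_j\sqrt{1+\alpha_j}\leq Cd^{n/2}.
\end{equation*}
Distinct monomials are orthogonal, and $\#A\leq(n+1)(\sqrt s+1)^n$. Hence
$\|f\|^2\leq Cd^n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:disc}}\label{sec:disc}
Let $P$ be a nonzero form of degree $m\geq2$ on a Hermitian space, and put
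$\Phi(f)=|P(f)|/\|f\|^m$. The next lemma is the argument of \cite{GKP}, with the
gain recorded.

\begin{lemma}\label{lem:plank}
Let $q,u$ be orthonormal with $P(q)=0$. Let $f=q\cos\theta+u\sin\theta$, where
$0<\theta<\arcsin(1/\sqrt m)$ and $P(f)\neq0$. Then the maximum of
$\Phi(q+tu)$ on the circle $|t|=1/\sqrt{m-1}$ is larger than $\Phi(f)$, and it
is at least $\Phi(f)/(\sqrt{em}\sin\theta)$.
\end{lemma}

\begin{proof}
Write $P(q+tu)=tQ(t)$. Then $\Phi(q+tu)=|Q(t)|\,\omega(|t|)$, where
$\omega(r)=r(1+r^2)^{-m/2}$. The function $\omega$ increases strictly up to
$r=1/\sqrt{m-1}$, where its value is at least $1/\sqrt{em}$. Moreover
$\omega(\tan\theta)\leq\sin\theta$. Apply the maximum principle to $Q$.
\end{proof}

\begin{proof}[Proof of the theorem]
Take $P=\Disc$ and $m=\Delta$. Let $\zeta$ be a zero of $f$, and let
$v\perp\zeta$ be a unit vector. Subtracting
$(f_i'(\zeta)v)\langle z,\zeta\rangle^{d_i-1}\langle z,v\rangle$ from each $f_i$
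makes $\zeta$ a degenerate zero, and this form has norm
$d_i^{-1/2}|f_i'(\zeta)v|$. Hence
\begin{equation*}
\mmax(f)\leq\frac{\|f\|}{\operatorname{dist}(f,\{P=0\})}.
\end{equation*}
By Lemma~\ref{lem:plank}, a maximizer of $\Phi$ is at distance at least
$\|f\|/\sqrt m$ from $\{P=0\}$. This proves the first claim.

The algorithm starts at $f^0=(z_i^{d_i}-z_0^{d_i})_i$. At each step it decides
whether there is $g$ with
\begin{equation}\label{eq:near}
P(g)=0\qquad\text{and}\qquad\|f-g\|\leq\frac{\|f\|}{3\sqrt m}.
\end{equation}
If there is none, it returns $f$. Otherwise Lemma~\ref{lem:plank} applies, with
$q$ proportional to $g$, and gives a gain of at least $3/\sqrt e>1.8$. By
Bernstein's inequality, one of $100m$ equally spaced points of the circle
increases $\Phi$ by a factor of at least $1.7$. We normalize that point, round
its coefficients, and take the result as the new $f$. Three matters remain to be
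checked.

\emph{Evaluating $P$.} With $J=\det(\partial f_i/\partial z_j)_{1\leq i,j\leq n}$
we have \cite{BJ}
\begin{equation*}
\Res(f_1,\ldots,f_n,J)=\pm\Disc(f)\Res(f_1,\ldots,f_n,z_0).
\end{equation*}
Both resultants are obtained from characteristic polynomials of Macaulay
matrices of size $D^{O(n)}$, see \cite{Can}. If the second one vanishes, we
evaluate at $f+tf^0$ for $D^{O(n)}$ integers $t$ and interpolate.

\emph{Finding $g$.} The set $\{P=0\}$ is the union of the linear spaces
$\{g:g(z)=0,\ g'(z)v=0\}$ over all orthonormal pairs $z,v$. The point of such a
space nearest to $f$ differs from $f$ by a combination of the $2n$ vectors that
represent these conditions. Take $z$, $v$ and the coefficients of this
combination as unknowns. After adding a slack variable and summing squares,
\eqref{eq:near} becomes one real equation of degree $O(D)$ in $O(n)$ unknowns.
One can decide whether it has a solution, and approximate one, in time
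$D^{O(n)}$ times a polynomial in the number of input and output bits
\cite[Chapters 12 and 13]{BPR}.

\emph{Precision and number of steps.} Resultants divide Macaulay determinants,
and $\Disc$ divides $\Res(f_1,\ldots,f_n,J)$. By Mahler's inequality for factors
of integer polynomials, all their coefficients have $D^{O(n)}$ bits. Also
$P(f^0)$ is a nonzero integer. So for some $B=D^{O(n)}$ we have
$\Phi(f^0)\geq2^{-B}$, while $|P|$ and $|P'|$ are at most $2^B$ on the ball of
radius $2$. As long as $\Phi(f)\geq2^{-B}$, the angle in Lemma~\ref{lem:plank}
is then at least $2^{-2B}$. A fixed precision of $D^{O(n)}$ bits therefore keeps
a gain of $3/2$ at each step, and the algorithm stops after $O(B)$ steps.
\end{proof}

\subsection{Proof of the Corollary}\label{sec:cor}
\begin{proof}
We have $N\geq(1+D/n)^n$ and $N\geq(1+n/D)^D$. If $D\geq n^{1+\varepsilon}$ or
$n\leq2$, the first bound gives $D^n\leq N^{O(1)}$, and Theorem~\ref{thm:disc}
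applies. We may thus assume that $n\geq3$ and $D\leq n$, so that $N\geq2^D$.

Split the indices $1,\ldots,n$ into $r\leq1+(n/D)\log D$ blocks, each of size
$k\leq\lceil D/\log D\rceil$. Note that $D^k\leq De^D\leq N^{O(1)}$. The
equations of a block will involve only $z_0$ and the variables $x\in\C^k$ of
that block. If all its degrees are $1$, we take the equations $x=0$. Otherwise
we take
\begin{equation}\label{eq:block}
G_i(x)-\beta y_iz_0^{d_i},
\end{equation}
where the $G_i$ are forms of degree $d_i$ and $y\in\C^k$. Give the pairs $(G,y)$
the norm $(\|G\|^2+|y|^2)^{1/2}$. Let $P(G,y)$ be the product of $\Res(G)$ and
the discriminant of \eqref{eq:block}. Its degree $m$ is at most $k(k+2)D^k$, and
we put $\beta=1/(6m)$.

We run the algorithm of \S\ref{sec:disc} for this $P$, starting at
$G_i=x_i^{d_i}$, $y_i=1/\beta$. The only change is that $\{P=0\}$ also includes
the linear spaces $\{G(x)=0\}$ with $|x|=1$, which are treated in the same way.
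In time $D^{O(k)}$ we obtain a pair which, once normalized, is at distance at
least $\varrho=1/(3\sqrt m)$ from $\{P=0\}$. We may assume that it has norm $1$,
since normalizing the blocks within a factor $2$ affects $\mmax$ by a factor of
at most $4$.

For $|x|=1$, subtracting $G_i(x)\langle\cdot,x\rangle^{d_i}$ from each $G_i$
makes the resultant vanish. Hence $|G(x)|\geq\varrho$ for $|x|=1$, and then for
all $|x|\geq1$. Let $|y'-y|<\varrho$. Then $\beta|y'|<\varrho$ and
$P(G,y')\neq0$, so all solutions of $G(x)=\beta y'$ are nondegenerate and
satisfy $|x|<1$. Each solution of $G(x)=\beta y$ therefore extends to a
holomorphic function of $y'$ on this ball, bounded by $1$. Cauchy's estimate
gives
\begin{equation*}
\|G'(x)^{-1}\|\leq\frac1{\beta\varrho}=18m^{3/2}\leq N^{O(1)}.
\end{equation*}

Let $f$ consist of all the blocks, so that $\|f\|\leq\sqrt n$. No zero of $f$
has $z_0=0$. At a zero with $z_0=1$ we have $\|z\|^2\leq r+1$, and the Jacobian
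with respect to $z_1,\ldots,z_n$ is block diagonal with an inverse of norm
$N^{O(1)}$. A unit vector $v\perp z$ differs by a multiple of $z$ from a vector
$(0,u)$ with $|u|\geq1$, and $f'(z)z=0$. By homogeneity,
\begin{equation*}
\mmax(f)\leq N^{O(1)}(r+1)^{D/2}\leq N^{O(1)}(\log D)^{D/2},
\end{equation*}
where we used $r+1\leq2(1+n/D)\log D$. Since $D\leq\log_2N$, the right side is
at most $N^{O(\log\log\log N)}$. If $D\leq n/(\log n)^\varepsilon$, then
$(\log D)^D\leq(n/D)^{D/\varepsilon}\leq N^{1/\varepsilon}$, and the right side
is polynomial in $N$.
\end{proof}

\end{document}
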